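\documentclass[a4paper]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newcommand{\R}{{\mathbb R}}
\newcommand{\PC}{{\mathcal P}}
\newcommand{\QC}{{\mathcal Q}}
\newcommand{\UC}{{\mathcal U}}
\newcommand{\VC}{{\mathcal V}}
\newcommand{\RC}{{\mathcal R}}
\newcommand{\UA}{{\mathbb U}}
\newcommand{\D}{{\mathrm D}}
\newcommand{\Gp}{\Gamma_{\mathrm p}}
\newcommand{\Gq}{\Gamma_{\mathrm q}}
\newcommand{\Gf}{\Gamma_{\mathrm f}}
\newcommand{\Gr}{\Gamma_{\mathrm r}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{On non-improvability of full-memory strategies under a known compact constraint on the disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

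\begin{document}

\maketitle

\begin{abstract}
We consider optimization of the guaranteed result for a nonlinear control system with a continuous cost functional. The unobserved disturbance belongs to an arbitrary $L_2$-compact set $V$ that is known to the controlling side, so its past may carry information on its future. We show that an optimal full-memory strategy exists and that its result is approached by feedbacks using finitely many inexact measurements. This result equals that of a controller who is told, without delay, the velocities that all control actions would produce at a nearby state. If such velocities always determine the value of the disturbance, full-memory strategies are non-improvable: they achieve the result of quasi-strategies defined on $V$. Examples show that the last statement fails if the condition on the velocities is dropped, or if compactness is weakened to closedness. In the latter case it fails even against open-loop disturbances.
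\end{abstract}

\section{Introduction}

A basic question in the theory of guaranteeing control \cite{KS,SC} is how much the controlling side loses by not observing the disturbance. The yardstick is the optimal guaranteed result of quasi-strategies, which respond non-anticipatively to the disturbance itself. Feedback strategies that reach this result are called non-improvable. We study this property when the controlling side knows a set of functions of time to which the disturbance belongs. A bound on the variation, a bound on a H\"older norm, and a continuous family of scenarios with a compact set of parameters all give sets that are compact in $L_2$.

In \cite{Kry} the disturbances were confined to an \emph{unknown} $L_2$-compact set, and full-memory strategies were shown to be non-improvable if the velocity under each single control action determines the disturbance. In \cite{Ser} this condition was removed, for continuous cost functionals, by means of short series of test control actions; see \cite{GS17,GS19} for further constructions. The yardstick in these works is the result of quasi-strategies against all measurable disturbances. A known constraint sets a more demanding yardstick, because a quasi-strategy can use the history of the disturbance to forecast it. Quasi-strategies on sets of disturbances that are not closed under gluing were studied in \cite{Ser19,GS20,Ser23}. In \cite{GS21}, the work closest to ours, non-improvability was proved for a known \emph{finite} set of piecewise continuous disturbances under a distinguishability assumption. A related line is the method of program packages \cite{Osi}, where the unknown is the initial state. Its reduction to idealized packages in \cite{KO} also concerns a finite set.

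In this work we ask what becomes of the theorem of \cite{Ser} when the compact set is disclosed to the controlling side. We characterize the optimal guaranteed result for every compact set, with no assumptions on the system beyond those of \cite{Ser}. For systems in which the control actions jointly separate the values of the disturbance, we obtain non-improvability against every known compact set (Theorem~\ref{t:main}). Neither separation nor compactness can be omitted (Example~\ref{e:mask} and Theorem~\ref{t:sharp}).

The difficulty is that a disturbance from an infinite set can in general be recovered only approximately. A quasi-strategy need not be continuous, and estimates made at different times need not fit together into an admissible disturbance. So we do not substitute estimates into a quasi-strategy. Instead we delay the quasi-strategy, which gives a procedure with finitely many steps, and replace that procedure, by backward induction, with a finite decision tree that tolerates small errors. The data for the tree are then supplied by the test control actions of \cite{Ser}.

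\section{Definitions}

We work in the setting of \cite{Ser}. The control system is
\begin{equation}\label{sys}
\dot x(t)=f(t,x(t),u(t),v(t)),\quad t\in T=[t_0,\vartheta],\quad x(t_0)\in G_0,
\end{equation}
where $u(t)\in\PC$, $v(t)\in\QC$, and the sets $G_0\subset\R^n$, $\PC\subset\R^p$, $\QC\subset\R^q$ are compact. The function $f$ is continuous. Uniformly in the other arguments, it is locally Lipschitz and of at most linear growth in $x$. The sets of measurable controls $T\to\PC$ and disturbances $T\to\QC$ are denoted by $\UC$ and $\VC$. Equality of controls or of disturbances on an interval means equality almost everywhere. On $\VC$ the topologies of $L_1$ and $L_2$ coincide. The cost functional $\gamma:C(T;\R^n)\to\R$ is continuous. The set of all motions has compact closure in $C(T;\R^n)$, so $\gamma$ is bounded and uniformly continuous on this closure.

Fix $z_0\in G_0$ and write $x[u,v]$ for the motion from $z_0$ under $u\in\UC$, $v\in\VC$. Let $B$ be a closed ball containing the $1$-neighborhood of all states reachable from $G_0$. On $T\times B\times\PC\times\QC$, let $\varkappa$ bound $\|f\|$, let $L$ be a Lipschitz constant in $x$, and let $\omega$ be a concave nondecreasing modulus of continuity of $f$ with respect to the sum of the distances in the four arguments. We write $|J|$ for the Lebesgue measure of a set $J$. By Gronwall's lemma, every $y\in C(T;B)$ satisfies
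\begin{equation}\label{gron}
\|y-x[u,v]\|_C\le e^{L|T|}\max_{t\in T}\Bigl\|y(t)-z_0-\int_{t_0}^tf(s,y(s),u(s),v(s))\,ds\Bigr\|.
\end{equation}
In particular, $v\mapsto x[u,v]$ is uniformly continuous on $\VC$, uniformly in $u$.

A \emph{partition} is a set $\Delta=\{t_0=\tau_0<\dots<\tau_N=\vartheta\}$; its largest step is denoted by $\D(\Delta)$. A \emph{full-memory feedback} $U^\Delta$ consists of maps
$$
U_i^\Delta:C([t_0,\tau_i];\R^n)\to\UC|_{[\tau_i,\tau_{i+1})},\qquad 0\le i<N,
$$
which select the next piece of the control from the history of the motion. The resulting motion from $z\in G_0$ is denoted by $x(\cdot,z,U^\Delta,v)$. A \emph{full-memory strategy} $\UA$ assigns such a feedback to every partition. No measurability is required of feedbacks or of any strategies below.

Let $S\subseteq\VC$ be nonempty. The \emph{guaranteed result} of $\UA$ against $S$ is
\begin{multline*}
\Gamma(S,\UA)=\lim_{\delta\to+0}\sup\bigl\{\gamma(x(\cdot,z,U^\Delta,v)):\\
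v\in S,\ z\in G_0,\ \|z-z_0\|\le\delta,\ \D(\Delta)\le\delta\bigr\}.
\end{multline*}
This is the supremum of $\gamma$ over the bundle of motions $X(z_0,\UA,S)$ of \cite{Ser}. The \emph{optimal guaranteed results} against $S$ and against \emph{open-loop disturbances from} $S$ are, respectively,
$$
\Gamma(S)=\inf_\UA\Gamma(S,\UA),\qquad \Gp(S)=\inf_\UA\sup_{v\in S}\Gamma(\{v\},\UA).
$$

A \emph{quasi-strategy on} $S$ is a map $\alpha:S\to\UC$ such that, for every $t\in T$, the equality $v=v'$ on $[t_0,t]$ implies $\alpha(v)=\alpha(v')$ on $[t_0,t]$. We set
$$
\Gq(S)=\inf_\alpha\sup_{v\in S}\gamma(x[\alpha(v),v]).
$$

We also consider a much poorer class of procedures. A \emph{finite feedback} $\Phi$ consists of one partition $(\tau_i)_{i=0}^N$, a tolerance $\zeta\in(0,1]$, and maps $\Phi_i:(\R^n)^{i+1}\to\PC$, $0\le i<N$, with finite ranges. It \emph{generates} the motion $x=x[u,v]$ if there are measurements $\xi_i\in\R^n$ such that
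$$
\|\xi_i-x(\tau_i)\|\le\zeta,\qquad u=\Phi_i(\xi_0,\dots,\xi_i)\ \text{ on }[\tau_i,\tau_{i+1}),\qquad 0\le i<N.
$$
Let $\Gf(S)$ be the infimum over $\Phi$ of the supremum of $\gamma$ over the generated motions with $v\in S$. The requirement of finite ranges does not affect this value, since one can halve the tolerance and round the measurements to a finite net of $B$.

\begin{theorem}\label{t:chain}
For every nonempty $S\subseteq\VC$,
\begin{equation}\label{chain}
\Gq(S)\le\Gp(S)\le\Gamma(S)\le\Gf(S).
\end{equation}
Moreover, $\Gq(S)$ is the supremum of $\Gq(S')$ over the nonempty finite sets $S'\subseteq S$.
\end{theorem}

\begin{remark}
By \cite[Theorem 2]{Ser}, for every $\eps>0$ one strategy guarantees $\Gq(\VC)+\eps$ against all compact sets at once. Thus $\Gp(\VC)=\Gq(\VC)$, and $\Gamma(V)\le\Gq(\VC)$ for compact $V$. Our question is whether $\Gamma(V)$ equals the generally smaller number $\Gq(V)$.
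\end{remark}

Put $E=C(\PC;\R^n)$. The \emph{response} of the system at the position $(t,x)$ to $v\in\QC$ is the function
$$
F(t,x,v)=f(t,x,\cdot,v)\in E.
$$
We call the system \emph{separating} if $v\mapsto F(t,x,v)$ is one-to-one for all $(t,x)\in T\times B$. This is weaker than the condition of \cite{Kry}, which requires $v\mapsto f(t,x,u,v)$ to be one-to-one for each $u$. For instance, $\dot x=\langle u,v\rangle$, with $\PC$ and $\QC$ unit discs in $\R^2$, is separating, although no single control action determines $v$.

\section{Non-improvability of full-memory strategies against a known compact constraint}

If the system is not separating, what can be learned about the disturbance depends on where the motion goes. To cover this case we introduce quasi-strategies that observe the response instead of the disturbance. They receive it exactly and without delay, but it is evaluated along a path $y$ that may deviate slightly from the motion. Example~\ref{e:zeno} shows why such deviations must be allowed.

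A \emph{response quasi-strategy on} $S$ is a map $\beta:C(T;B)\times S\to\UC$ such that, for every $t\in T$, the relations
$$
y=y'\ \text{ on }[t_0,t],\qquad F(s,y(s),v(s))=F(s,y(s),v'(s))\ \text{ for a.a. }s\in[t_0,t]
$$
imply $\beta(y,v)=\beta(y',v')$ on $[t_0,t]$. A pair $(y,v)$ is \emph{$\rho$-consistent} if
$$
\|y-x[\beta(y,v),v]\|_C\le\rho.
$$
For $\rho>0$ every $v\in S$ belongs to such a pair: one builds $y$ step by step as a slightly delayed copy of the motion. We set
$$
\Gr(S)=\inf_{\beta,\ \rho>0}\ \sup\bigl\{\gamma(x[\beta(y,v),v]):\ (y,v)\text{ is $\rho$-consistent}\bigr\}.
$$

\begin{theorem}\label{t:main}
Let $V\subseteq\VC$ be nonempty and $L_2$-compact. Then
\begin{equation}\label{main1}
\Gf(V)=\Gamma(V)=\Gr(V),
\end{equation}
and there is a full-memory strategy $\UA$ with $\Gamma(V,\UA)=\Gamma(V)$. If the system is separating, then
\begin{equation}\label{main2}
\Gf(V)=\Gamma(V)=\Gp(V)=\Gq(V).
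\end{equation}
\end{theorem}

\begin{corollary}\label{c:sigma}
Let the system be separating and let $S$ be the union of nonempty $L_2$-compact sets $V_1\subseteq V_2\subseteq\dots\subseteq\VC$. Then one full-memory strategy $\UA$ satisfies $\Gamma(V_l,\UA)\le\Gq(S)$ for all $l$. In particular, $\Gp(S)=\Gq(S)$.
\end{corollary}

\begin{remark}
The corollary applies to the set $S$ of all real-analytic disturbances, with $V_l$ defined by $\|v^{(j)}\|_C\le l^{j+1}j!$ for all $j\ge0$ (and $l$ large enough for $V_l$ to be nonempty). On this set every map is a quasi-strategy. So, for a separating system, a full-memory strategy guarantees the open-loop maximin $\sup_{v\in S}\inf_{u\in\UC}\gamma(x[u,v])$ against open-loop analytic disturbances.
\end{remark}

\begin{remark}
The compact set need not be known exactly. If $V^\delta$ is its $\delta$-neighborhood in $\VC$, then $\Gamma(V^\delta)\to\Gamma(V)$ as $\delta\to0$. Indeed, let a finite feedback, used with half its tolerance, generate $x[u,v]$, and let $v$ be sufficiently close to $v'\in V$. Then the same measurements generate the nearby motion $x[u,v']$ with the full tolerance. Hence $\limsup_{\delta\to0}\Gf(V^\delta)\le\Gf(V)$, and \eqref{chain}, \eqref{main1} apply.
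\end{remark}

For separating systems the equality $\Gp(S)=\Gq(S)$ thus holds both for compact sets and for $S=\VC$. One might expect it for all closed sets, but this is false.

\begin{theorem}\label{t:sharp}
{\rm(a)} Fix $T$ and $\QC$. A nonempty $L_2$-closed set $S\subseteq\VC$ is compact if and only if $\Gf(S)=\Gq(S)$ for every separating system, initial state and continuous cost functional.

{\rm(b)} There are a separating system, a continuous cost functional and an $L_2$-closed set $S$ such that $\Gq(S)=0$ and $\Gp(S)=1/2$.
\end{theorem}

The proofs are given in the next two sections. Both of the following examples use the non-separating system
\begin{gather*}
\dot x_1=uv_1,\qquad \dot x_2=(x_1-v_2)^2v_3,\qquad \dot x_3=v_4,\\
T=[0,3],\quad G_0=\{0\},\quad\PC=[-1,1],\quad\QC=[-1,1]^4,
\end{gather*}
with $\gamma(x)=|x_1(2)-x_1(1)-x_3(3)|$. All disturbances satisfy $v_4=0$ on $[0,1)$, and equal $(1,0,0,0)$ on $[1,2)$ and $(0,0,0,b)$ on $[2,3]$, where $b=\pm1$. The cost is therefore $|\int_1^2u\,dt-b|$, and $u=0$ guarantees $1$.

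\begin{example}\label{e:mask}
Let $v=(1,0,0,0)$ on $[0,1/2)$ and $v=(0,a,b,0)$ on $[1/2,1)$, where $a\in[-1,1]$. These disturbances form a compact set $V$. Given a feedback, run it on $[0,2]$ with the disturbance $(v_1,0,0,0)$, and take for $a$ the resulting value of $x_1(1/2)$. With this $a$, both values of $b$ produce that same motion on $[0,2]$. Hence $\Gamma(V)=1$.

Now let $u(t)=\min\{1,\D(\Delta)\}$ for $t<1$, and $u(t)=\sgn x_2(\tau_i)$ for $t\ge1$, $t\in[\tau_i,\tau_{i+1})$. The cost is $0$ whenever $\D(\Delta)<1/2$ and $\D(\Delta)\ne2a$. Thus
$$
\Gq(V)=\Gp(V)=0<1=\Gamma(V).
$$
So \eqref{main2} fails without separation, and so does the equivalence of open-loop and compact constraints found in \cite{Ser}. Also $\Gamma(S')=0$ for every finite $S'\subset V$. Hence, for general systems, the optimal result against a compact set is not the supremum of the results against its finite subsets.
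\end{example}

\begin{example}\label{e:zeno}
A simpler candidate for the yardstick in \eqref{main1} would use the maps $\alpha:V\to\UC$ such that $\alpha(v)=\alpha(v')$ on $[t_0,t]$ whenever $v$ and $v'$ have the same responses along $x[\alpha(v),v]$ on $[t_0,t]$. It gives a wrong value.

Divide each interval $I_k=[2^{-k},2^{1-k})$, $k\ge1$, into thirds, and let $v$ take on them the values
$$
(1,0,0,0),\qquad(0,a_k,1,0),\qquad(0,a_k,a_{k-1},0).
$$
Here $a_0=b$ and $a_k\in[-1,1]$ for $k\ge1$. The resulting set $V$ is a continuous image of a product of compact sets, so it is compact. As before, run any feedback with $(v_1,0,0,0)$ and take for $a_k$ the value of $x_1$ on the last two thirds of $I_k$. This hides $b$, so $\Gamma(V)=1$.

On the other hand, put $c_k=0$ if $a_k\ne0$, and $c_k=2^{-k}/3$ if $a_k=0$. Let $\alpha(v)$ equal $3\cdot2^k(c_k-c_{k+1})$ on $I_k$, and $b$ on $[1,3]$. Then $x_1=c_k\ne a_k$ on the last two thirds of $I_k$, and $a_{k-1}$ is the ratio of the values of $\dot x_2$ on them. So a disturbance with the same responses up to time $2^{-k}$, $k\ge0$, has the same $a_j$ for all $j\ge k$. Hence $\alpha$ belongs to the candidate class, and its cost is $0$.
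\end{example}

\section{Proof of Theorems \ref{t:chain} and \ref{t:main}}

The first lemma is an instance of control with a guide by extremal shift \cite{KS}. Let $M(v)$ be the closure of $\{x[u,v]:u\in\UC\}$ in $C(T;\R^n)$. A family $w_v\in M(v)$, $v\in S$, is called \emph{non-anticipative} if $v=v'$ on $[t_0,t]$ implies $w_v=w_{v'}$ on $[t_0,t]$.

\begin{lemma}\label{l:guide}
For every non-anticipative family, $\Gq(S)\le\sup_{v\in S}\gamma(w_v)$.
\end{lemma}

\begin{proof}
Let $u^0(t,x,\ell,v)$ be the lexicographically least minimizer of $u\mapsto\langle\ell,f(t,x,u,v)\rangle$ on $\PC$; it is a Borel function. Take a uniform partition with step $h$. Define $\alpha(v)$ and $x=x[\alpha(v),v]$ step by step by
$$
\alpha(v)(t)=u^0(t,w_v(t),\ell_i,v(t)),\quad t\in[\tau_i,\tau_{i+1}),\qquad\ell_i=x(\tau_i)-w_v(\tau_i).
$$
Then $\alpha$ is a quasi-strategy on $S$. Every $w\in M(v)$ is $\varkappa$-Lipschitz and satisfies
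$$
\langle\ell,w(\tau_{i+1})-w(\tau_i)\rangle\ge\int_{\tau_i}^{\tau_{i+1}}\min_{u\in\PC}\langle\ell,f(t,w(t),u,v(t))\rangle\,dt,\qquad\ell\in\R^n,
$$
because both properties hold for motions and pass to uniform limits. It follows that $\langle\ell_i,\ell_{i+1}-\ell_i\rangle\le Lh\|\ell_i\|(\|\ell_i\|+2\varkappa h)$. Since $\|\ell_{i+1}-\ell_i\|\le2\varkappa h$, we get
$$
\|\ell_{i+1}\|^2\le(1+2Lh)\|\ell_i\|^2+Ch^2
$$
with $C$ independent of $v$ and $h$. As $\ell_0=0$, this gives $\|x-w_v\|_C=O(\sqrt h)$ uniformly in $v$. Let $h\to0$.
\end{proof}

\begin{lemma}\label{l:diag}
Let $S_1\subseteq S_2\subseteq\dots\subseteq\VC$ be nonempty and let $c=\sup_l\Gf(S_l)$. There is a full-memory strategy $\UA$ with $\Gamma(S_l,\UA)\le c$ for all $l$.
\end{lemma}

\begin{proof}
Fix $l$ and a finite feedback $\Phi$, with partition $(\tau_i)_{i=0}^N$ and tolerance $\zeta$, that guarantees $c+1/l$ on $S_l$. For any partition $\Delta'=(\tau'_j)$, let the feedback $U_{(l)}^{\Delta'}$ apply on $[\tau'_j,\tau'_{j+1})$ the value $\Phi_i(y(\tau_0),\dots,y(\tau_i))$, where $\tau_i\le\tau'_j<\tau_{i+1}$ and $y$ is the observed motion.

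Let $y$ start at $z$, let $v\in S_l$, and put $\delta=\max\{\D(\Delta'),\|z-z_0\|\}$. Let $u$ equal $\Phi_i(y(\tau_0),\dots,y(\tau_i))$ on the whole of $[\tau_i,\tau_{i+1})$. The applied control differs from $u$ on a set of measure at most $N\delta$. By \eqref{gron},
$$
\|y-x[u,v]\|_C\le e^{L|T|}(1+2\varkappa N)\delta.
$$
If the right-hand side is at most $\zeta$, then $\Phi$ generates $x[u,v]$ with the measurements $\xi_i=y(\tau_i)$. So there is $\delta_l>0$ such that $\delta\le\delta_l$ implies $\gamma(y)\le c+2/l$.

We may assume that $\delta_l$ decreases to $0$. Let $U^{\Delta'}$ read $z=y(t_0)$ and follow $U_{(l)}^{\Delta'}$ for the largest $l$ with $\delta\le\delta_l$, or for $l=1$ if there is none. This index tends to infinity as $\delta\to0$, which proves the lemma.
\end{proof}

In Lemmas \ref{l:mod}--\ref{l:test}, $V\subseteq\VC$ is a nonempty compact set. For $v\in\VC$, $0<h\le|T|$ and a partition $\Delta$ with intervals $J$, put
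\begin{align*}
\Theta_h(v)&=\int_{t_0}^{\vartheta-h}\omega(\|v(s+h)-v(s)\|)\,ds,\\
\Omega_\Delta(v)&=\sum_J\frac1{|J|}\int_J\int_J\omega(\|v(s')-v(s)\|)\,ds'\,ds.
\end{align*}

\begin{lemma}\label{l:mod}
Uniformly on $V$, we have $\Theta_h(v)\to0$ as $h\to0$, and $\Omega_\Delta(v)\to0$ as $\D(\Delta)\to0$.
\end{lemma}

\begin{proof}
With $\omega$ omitted, both expressions are seminorms on $L_1(T;\R^q)$ bounded by $2\|v\|_{L_1}$. They tend to zero for continuous $v$. For each $\eps>0$, the set $V$ is covered by finitely many $L_1$-balls of radius $\eps$ with continuous centers, so the convergence is uniform on $V$. If the seminorm equals $\sigma$, Jensen's inequality bounds the corresponding expression with $\omega$ by $|T|\omega(\sigma/|T|)$.
\end{proof}

Given a partition $\Delta=(\tau_i)_{i=0}^N$, put $\RC_i=L_1([t_0,\tau_i];E)$, so that $\RC_0=\{0\}$. The \emph{record} $R_i(u,v)\in\RC_i$ is the function
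$$
s\mapsto F(s,x[u,v](s),v(s)),\qquad s\in[t_0,\tau_i].
$$
It depends on $u$ only through $u|_{[t_0,\tau_i)}$, and it is continuous in $v$. Moreover,
\begin{equation}\label{rec}
R_i(u,v)=R_i(u,v')\quad\Longrightarrow\quad x[u,v]=x[u,v']\ \text{ on }[t_0,\tau_i],
\end{equation}
since the velocity at time $s$ is obtained by evaluating the record at $u(s)$.

Borrowing the term from \cite{Osi}, we call $\pi:V\to\UC$ a \emph{package} for $\Delta$ if, for $0\le i<N$, the relations
$$
\pi(v)=\pi(v')\ \text{ on }[t_0,\tau_i),\qquad R_i(\pi(v),v)=R_i(\pi(v'),v')
$$
imply $\pi(v)=\pi(v')$ on $[t_0,\tau_{i+1})$. The package \emph{ensures} $c$ if $\gamma(x[\pi(v),v])<c$ for all $v\in V$. The next lemma uses a small reaction delay, a classical device in differential games (cf.\ \cite{EK}).

\begin{lemma}\label{l:delay}
If $c>\min\{\Gamma(V),\Gr(V)\}$, then some package for some partition ensures $c$.
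\end{lemma}

\begin{proof}
1. Let $c>\Gamma(V)$. Then some feedback $U^\Delta$ gives cost less than $c$ from $z_0$ for all $v\in V$. Let $\pi(v)$ be the control that it produces. By \eqref{rec}, $\pi$ is a package.

2. Let $c>\Gr(V)$. Choose $\beta$ and $\rho>0$ for which the supremum in the definition of $\Gr(V)$ equals some $c'<c$. Fix $u_*\in\PC$ and a uniform partition with step $h$. For $v\in V$ define $u=\pi(v)$ and $y=x[u,v]$ by
\begin{equation}\label{delay}
u(t)=u_*\ \text{ for }t<t_0+h,\qquad u(t)=\beta(y,v)(t-h)\ \text{ for }t\ge t_0+h.
\end{equation}
This is a step-by-step definition. Once $u$ is known on $[t_0,\tau_i)$, so is $y$ on $[t_0,\tau_i]$. The restriction of $\beta(y,v)$ to $[t_0,\tau_i]$ does not depend on the continuation of $y$, and it determines $u$ on $[\tau_i,\tau_{i+1})$. By \eqref{rec} and the defining property of $\beta$, the map $\pi$ is a package.

Put $\bar u=\beta(y,v)$. For $t\ge t_0+h$,
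$$
y(t)=y(t_0+h)+\int_{t_0}^{t-h}f(s+h,y(s+h),\bar u(s),v(s+h))\,ds.
$$
Hence, for all $t\in T$,
$$
\Bigl\|y(t)-z_0-\int_{t_0}^tf(s,y(s),\bar u(s),v(s))\,ds\Bigr\|\le2\varkappa h+|T|\omega(h+\varkappa h)+\Theta_h(v).
$$
By \eqref{gron} and Lemma~\ref{l:mod}, $\|y-x[\bar u,v]\|_C\to0$ as $h\to0$, uniformly on $V$. For small $h$ all the pairs $(y,v)$ are therefore $\rho$-consistent, so $\gamma(x[\bar u,v])\le c'$. Decreasing $h$ if necessary, we get $\gamma(y)<c$ for all $v\in V$.
\end{proof}

A package may depend on exact records in an arbitrarily irregular way. The following lemma replaces it with a finite rule that needs only approximate records.

\begin{lemma}\label{l:tree}
Let a package $\pi$ for $\Delta=(\tau_i)_{i=0}^N$ ensure $c$. Then there are $\eta>0$ and maps with finite ranges
$$
A_j:\RC_0\times\dots\times\RC_j\to\UC|_{[\tau_j,\tau_{j+1})},\qquad0\le j<N,
$$
such that $\gamma(x[u,v])<c$ whenever $v\in V$, $u\in\UC$ and $r_j\in\RC_j$ satisfy
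\begin{equation}\label{tree}
\|r_j-R_j(u,v)\|\le\eta,\qquad u|_{[\tau_j,\tau_{j+1})}=A_j(r_0,\dots,r_j),\qquad0\le j<N.
\end{equation}
\end{lemma}

\begin{proof}
Let $0\le i\le N$, let $a$ be a control on $[t_0,\tau_i)$, and let $O\subseteq V$. Call the triple $(i,a,O)$ \emph{solvable} if there are $\eta>0$ and maps $A_j(r_i,\dots,r_j)$, $i\le j<N$, with finite ranges and with the following property. The inequality $\gamma(x[u,v])<c$ holds whenever $v\in O$, the control $u$ extends $a$, and
$$
\|r_j-R_j(u,v)\|\le\eta,\qquad u|_{[\tau_j,\tau_{j+1})}=A_j(r_i,\dots,r_j),\qquad i\le j<N.
$$
We prove the following claim by backward induction on $i$. For $i=0$ and $K=V$ it gives the lemma.

\smallskip
\emph{If $K\subseteq V$ is nonempty and compact, and $\pi(v)$ extends $a$ for all $v\in K$, then $(i,a,O)$ is solvable for some set $O\supseteq K$ that is open in $V$.}
\smallskip

For $i=N$ take $O=\{v\in V:\gamma(x[a,v])<c\}$.

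Let $i<N$. The map $\varphi(v)=R_i(a,v)$ is continuous on $V$. For $r\in\varphi(K)$ the set $K_r=K\cap\varphi^{-1}(r)$ is nonempty and compact. Since $\pi$ is a package, the controls $\pi(v)$, $v\in K_r$, have a common restriction $a_r$ to $[t_0,\tau_{i+1})$. By the induction hypothesis, $(i+1,a_r,O_r)$ is solvable, with some tolerance $\eta_r$, for an open $O_r\supseteq K_r$. There is $\delta_r>0$ such that
\begin{equation}\label{usc}
v\in V,\quad\dist(v,K)<\delta_r,\quad\|\varphi(v)-r\|<3\delta_r\quad\Longrightarrow\quad v\in O_r.
\end{equation}
Otherwise a sequence in the compact set $V\setminus O_r$ would converge to a point of $K_r$.

Choose a finite ordered set $\Lambda\subseteq\varphi(K)$ such that the open balls with centers $r\in\Lambda$ and radii $\delta_r$ cover the compact set $\varphi(K)$. Put $\eta=\min_{r\in\Lambda}\min\{\delta_r,\eta_r\}$ and
$$
O=\{v\in V:\ \dist(v,K)<\eta,\ \ \|\varphi(v)-r\|<\delta_r\text{ for some }r\in\Lambda\}.
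$$
This set is open in $V$ and contains $K$. Given $r_i$, select the first $r\in\Lambda$ with $\|r_i-r\|<2\delta_r$, or the first element of $\Lambda$ if there is no such $r$. Apply $a_r$ on $[\tau_i,\tau_{i+1})$, and then follow the maps that solve $(i+1,a_r,O_r)$. This defines maps $A_i,\dots,A_{N-1}$ with finite ranges.

Let $v\in O$ and $\|r_i-\varphi(v)\|\le\eta$. By the definition of $O$, some $r\in\Lambda$ satisfies $\|r_i-r\|<2\delta_r$. For the selected $r$ we then have $\|\varphi(v)-r\|<3\delta_r$, so $v\in O_r$ by \eqref{usc}. As $\eta\le\eta_r$, the remaining steps give cost less than $c$. Thus $(i,a,O)$ is solvable.
\end{proof}

It remains to obtain approximate records from measurements. For this we use test control actions arranged as in \cite{Ser}.

\begin{lemma}\label{l:test}
If some package ensures $c$, then $\Gf(V)\le c$.
\end{lemma}

\begin{proof}
1. Take $\Delta$, $\eta$ and $A_j$ from Lemma~\ref{l:tree}, and fix $\eps\in(0,1)$. Choose points $u^1,\dots,u^m\in\PC$ and a continuous partition of unity $\psi_1,\dots,\psi_m$ on $\PC$ such that $\psi_l$ vanishes outside the $\eps$-neighborhood of $u^l$. For each of the finitely many values $a$ of the maps $A_j$, choose a $\PC$-valued step function $\tilde a$ on the same interval with $\int\omega(\|a-\tilde a\|)\,dt\le\eps/N$.

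Let $\Delta'$ be a refinement of $\Delta$ with $N'$ intervals and $\D(\Delta')\le\eps$. In each interval $J$ of $\Delta'$, divide the final part of length $\eps|J|$ into $m$ equal test intervals $J_1,\dots,J_m$. On $J_l$ the feedback applies $u^l$. Let $d_{J,l}$ be the increment of the measured state over $J_l$, divided by $|J_l|$. For the intervals $J$ preceding $\tau_{N-1}$ put
$$
\hat r(s)=\sum_{l=1}^m\psi_l(\cdot)\,d_{J,l}\in E,\qquad s\in J.
$$
At time $\tau_j$, $j<N$, the function $r_j=\hat r|_{[t_0,\tau_j]}$ is available. The feedback computes $a_j=A_j(r_0,\dots,r_j)$ and applies $\tilde a_j$ on $[\tau_j,\tau_{j+1})$ outside the test intervals. This is a finite feedback. Its partition consists of the points of $\Delta'$, the ends of the test intervals and the jump points of all the functions $\tilde a$. Its tolerance $\zeta$ is chosen below.

2. Let $y$ be a motion generated under $v\in V$. Let $u$ be composed of the pieces $a_j$ computed in this run, and put $x=x[u,v]$. The test intervals have total length $\eps|T|$. So, whatever the measurements are, \eqref{gron} gives
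\begin{equation}\label{near}
\|y-x\|_C\le C\eps,\qquad C=e^{L|T|}(1+2\varkappa|T|).
\end{equation}
Put $C_1=2+\varkappa+C$. If $s\in J$, $s'\in J_l$, $u'\in\PC$ and $\psi_l(u')>0$, then
$$
\|f(s',y(s'),u^l,v(s'))-f(s,x(s),u',v(s))\|\le\omega(C_1\eps)+\omega(\|v(s')-v(s)\|).
$$
The mean of $f(s',y(s'),u^l,v(s'))$ over $s'\in J_l$ differs from $d_{J,l}$ by at most $2\zeta/|J_l|$. Averaging over $s'$ and summing with the weights $\psi_l(u')$, we obtain
$$
\|\hat r(s)-F(s,x(s),v(s))\|_E\le\omega(C_1\eps)+\frac m{\eps|J|}\Bigl(\int_J\omega(\|v(s')-v(s)\|)\,ds'+2\zeta\Bigr).
$$
Integration in $s$ yields
$$
\|r_j-R_j(u,v)\|\le|T|\omega(C_1\eps)+\frac m\eps\,\Omega_{\Delta'}(v)+\frac{2mN'\zeta}\eps,\qquad0\le j<N.
$$

3. Take $\eps$ so small that the first term is at most $\eta/3$. By Lemma~\ref{l:mod}, choose $\Delta'$ so that the second is at most $\eta/3$ on $V$. Finally, choose $\zeta$ so that the third is at most $\eta/3$. Then \eqref{tree} holds, and $\gamma(x)<c$. Since $\eps$ can be arbitrarily small, \eqref{near} and the uniform continuity of $\gamma$ give $\Gf(V)\le c$.
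\end{proof}

\subsection{The proof of Theorem \ref{t:chain}}

Clearly $\Gq(S')\le\Gq(S)$ for $S'\subseteq S$. Let $c$ exceed $\Gq(S')$ for all nonempty finite $S'\subseteq S$. The product over $v\in S$ of the nonempty compact sets $\{w\in M(v):\gamma(w)\le c\}$ is compact. For each finite $S'$, its elements that are non-anticipative on $S'$ form a closed set. This set is nonempty, because a quasi-strategy on $S'$ with result at most $c$ supplies the coordinates indexed by $S'$. These closed sets decrease as $S'$ grows, so they have a common point. By Lemma~\ref{l:guide}, $\Gq(S)\le c$. This proves the last assertion.

Let $c>\Gp(S)$ and let $S'\subseteq S$ be finite. For a suitable strategy and a sufficiently fine partition, the feedback gives cost less than $c$ from $z_0$ for all $v\in S'$. It defines a quasi-strategy on $S'$, so $\Gq(S')\le c$. Hence $\Gq(S)\le\Gp(S)$. The second inequality in \eqref{chain} follows from the definitions, and the third from Lemma~\ref{l:diag} with $S_l=S$.\qed

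\subsection{The proof of Theorem \ref{t:main} and Corollary \ref{c:sigma}}

Lemmas \ref{l:delay} and \ref{l:test} give $\Gf(V)\le\min\{\Gamma(V),\Gr(V)\}$, and \eqref{chain} gives $\Gamma(V)\le\Gf(V)$. A finite feedback $\Phi$ defines the response quasi-strategy
$$
\beta(y,v)(t)=\Phi_i(y(\tau_0),\dots,y(\tau_i)),\qquad t\in[\tau_i,\tau_{i+1}).
$$
If $(y,v)$ is $\zeta$-consistent, then $\Phi$ generates $x[\beta(y,v),v]$. Hence $\Gr(V)\le\Gf(V)$, and \eqref{main1} follows. Lemma~\ref{l:diag} with $S_l=V$ now provides an optimal strategy.

If the system is separating, equal responses imply equal disturbances. So $\beta(y,v)=\alpha(v)$ is a response quasi-strategy for every quasi-strategy $\alpha$ on $V$. Therefore $\Gr(V)\le\Gq(V)$, which together with \eqref{chain} and \eqref{main1} gives \eqref{main2}.

In the corollary, $\Gf(V_l)=\Gq(V_l)\le\Gq(S)$ for all $l$ by \eqref{main2}. Lemma~\ref{l:diag} gives the required strategy, whence $\Gp(S)\le\Gq(S)$. The opposite inequality is in \eqref{chain}.\qed

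\section{Proof of Theorem \ref{t:sharp}}

(a) For compact $S$ apply \eqref{main2}. Conversely, take $\PC=\QC$ and the separating system
$$
\dot x_1=v\in\R^q,\qquad\dot x_2=\|u-v\|^2,\qquad G_0=\{0\},\qquad\gamma(x)=x_2(\vartheta).
$$
The quasi-strategy $\alpha(v)=v$ shows that $\Gq(S)=0$. A finite feedback can produce only finitely many controls. If it guarantees $\eps^2$, these controls form an $\eps$-net for $S$ in $L_2$. So $\Gf(S)=0$ implies that the closed set $S$ is compact.

\medskip
(b) 1. Let $T=[0,4]$, $G_0=\{0\}$, $\PC=\{0\}\cup\{1/j:j=1,2,\dots\}$, and let $\QC$ be the Cantor set of the numbers $v=\sum_{j\ge1}2d_j(v)3^{-j}$ with digits $d_j(v)\in\{0,1\}$. Consider the system
$$
\dot x_1=u,\qquad\dot x_2=g(u,v),\qquad g(1/j,v)=d_j(v)/j,\quad g(0,v)=0.
$$
Its right-hand side is continuous, and it is separating. Put
$$
\gamma(x)=|x_1(2)-x_1(1)-x_2(3)+x_2(2)|+1-x_1(3)+x_1(2).
$$
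Suppose $v$ equals a constant $b\in\{0,1\}$ on $[2,3)$, and note that $g(u,b)=ub$. With $\hat b=\int_1^2u\,dt$ and $a=\int_2^3u\,dt$, the cost is
\begin{equation}\label{exam}
|\hat b-ab|+1-a\ge|\hat b-b|,
\end{equation}
and equality holds if $a=1$.

2. Let $W$ be the set of measurable functions $w:[0,1)\to\QC$, and let $I(w)=\int_0^1w\,dt$. Put $b(w)=1$ if $I(w)$ is rational, and $b(w)=0$ otherwise. Enumerate the rationals as $\sigma_1,\sigma_2,\dots$ A sequence $m=(m_k)_{k\ge1}$ of positive integers \emph{certifies} the pair $(w,1)$ if $I(w)=\sigma_{m_1}$. It certifies $(w,0)$ if $|I(w)-\sigma_k|\ge1/m_k$ for all $k$. A pair $(w,b)$ has a certificate exactly when $b=b(w)$.

Define $e_m:[3,4)\to\{0,1\}$ by dividing each interval $[4-2^{1-k},4-2^{-k})$ into $2^{m_k}$ equal parts, on which $e_m$ alternates between $0$ and $1$. Let $S$ consist of the disturbances equal to
$$
w\ \text{ on }[0,1),\qquad0\ \text{ on }[1,2),\qquad b\ \text{ on }[2,3),\qquad e_m\ \text{ on }[3,4),
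$$
where $m$ certifies $(w,b)$. Different values of $m_k$ give functions that differ on half of the $k$th interval. So along an $L_2$-convergent sequence in $S$, the number $b$ and each $m_k$ are eventually constant. The certifying conditions pass to the limit, and hence $S$ is closed.

The control equal to $0$ on $[0,1)$, to $b(w)$ on $[1,2)$ and to $1$ afterwards defines a quasi-strategy on $S$. Thus $\Gq(S)=0$. A fixed control with $\hat b=1/2$ and $a=1$ shows that $\Gp(S)\le1/2$.

3. Suppose that $\Gamma(\{v\},\UA)<c<1/2$ for some $\UA$ and all $v\in S$. Let $\Delta_k$ be the uniform partition with step $1/k$. The control produced by $U^{\Delta_k}$ on $[0,2)$ depends only on $w$. Denote it by $u_{k,w}$, and put $\hat b_k(w)=\int_1^2u_{k,w}\,dt$. By \eqref{exam}, for every $w\in W$,
\begin{equation}\label{guess}
|\hat b_k(w)-b(w)|<c\quad\text{for all sufficiently large }k.
\end{equation}
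Say that the run $(k,w)$ \emph{reads} digit $j$ at time $t<1$ if $u_{k,w}(t)=1/j$. If $w'$ has the same digits as $w$ wherever this run reads, then induction over the steps of $\Delta_k$ shows that the two motions coincide on $[0,2]$. In that case $\hat b_k(w')=\hat b_k(w)$.

We construct $w_l\in W$ and increasing integers $k_l$, starting from $w_1=0$. Given $w_l$, use \eqref{guess} to choose $k_l$ with $|\hat b_{k_l}(w_l)-b(w_l)|<c$. At each time the runs $(k_1,w_1),\dots,(k_l,w_l)$ read at most $l$ of the $l+1$ digits with indices $l^2,\dots,l^2+l$. So there are an index $j_l$ in this range and a set $H\subseteq[0,1)$ of positive measure on which none of these runs reads digit $j_l$. Shrinking $H$, we may assume that $d_{j_l}(w_l(t))$ is constant on $H$.

Reverse this digit on $H\cap[0,s)$. The integral $I$ changes by $\pm2\cdot3^{-j_l}|H\cap[0,s)|$, which runs through a nondegenerate interval as $s$ varies. Choose $s$ so that the new function $w_{l+1}$ satisfies $b(w_{l+1})\ne b(w_l)$.

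The indices $j_l$ increase strictly, so $w_l$ converges digit by digit to some $w\in W$. No change made at a stage $l$ or later affects a digit read by the run $(k_l,w_l)$. Hence $\hat b_{k_l}(w)=\hat b_{k_l}(w_l)$ for all $l$. These numbers lie alternately within $c$ of $0$ and within $c$ of $1$, which contradicts \eqref{guess} for $w$. Therefore $\Gp(S)=1/2$.\qed

\begin{remark}
Under the injectivity condition of \cite{Kry} there is no such example. The exact history of the motion then determines the history of the disturbance. So any quasi-strategy, delayed by $h=\D(\Delta)$ as in \eqref{delay}, can be realized by a full-memory feedback. The estimate in Lemma~\ref{l:delay}, with $V=\{v\}$ and the additional term $\|z-z_0\|$, gives $\Gp(S)=\Gq(S)$ for every $S$. Thus, against open-loop disturbances, separation can replace that condition for compact sets and their countable unions, but not for all closed sets.
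\end{remark}

\end{document}
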